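\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oP}{\overline{P}}
\newcommand{\ud}{\tfrac{1}{2}}

\begin{document}

\title[Legendre inversion of Abel's transform]
{A short proof of the Legendre inversion formula for Abel's transform}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{45E10, 42C10, 65R32}

\keywords{Abel transform, Legendre polynomials, Dirichlet kernel, Spectral cut-off}

\begin{abstract}
A theorem of De Micheli expresses the Legendre coefficients of $f\in L^2(0,1)$ as Fourier coefficients of a
periodic function built from the Abel transform of $f$. We prove it by one interchange of integrals and a count of
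degrees. No integral representation, generating function or explicit formula for the Legendre polynomials is used.
We also shorten the proof of the accompanying stability estimate. For data with $k\geqslant1$ derivatives in a
weighted $L^2$ space which satisfy De Micheli's vanishing conditions at the origin, and noise of size $\varepsilon$
in that $L^2$ space, the error bound improves from $O(\varepsilon^{1-1/k})$ to $O(\varepsilon^{1-1/(2k)})$.
An example shows that for $k\geqslant4$ both bounds can fail without the vanishing conditions.
\end{abstract}

\maketitle

\section{Introduction}
\label{se:introduction}

We are concerned with recovering a function $f\in L^2(0,1)$ from its Abel transform
\begin{equation}
g(x)=(Af)(x)\doteq\int_0^x\frac{f(y)}{\sqrt{x-y}}\,\rmd y \qquad (0<x<1).
\label{abel}
\end{equation}
The problem appears whenever a radial profile is observed through its integrals along lines, as in tomography and
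plasma diagnostics \cite{GV}. Abel's classical solution involves a derivative of the data, and is therefore
sensitive to noise. The main theorem of Ref.~\cite{DM} (Theorem~1 there) avoids this derivative: up to
normalization, the Legendre coefficients of $f$ are Fourier coefficients of a function which is read off directly
from $g$. They can thus be approximated with one Fast Fourier Transform.

Several routes to this theorem are known. The proof in \cite{DM}, like those of the earlier versions by De Micheli
and Viano \cite[Proposition~2]{DV1}, \cite[Theorem~1]{DV2}, starts from the Dirichlet--Murphy form of the
Mehler--Dirichlet integral for the Legendre polynomials. That representation carries the substance of the theorem,
and is usually obtained by deforming a contour or from the generating series
\cite[\S15.231]{WW}, \cite[\S4.8]{Szego}. A second route computes the Abel transform of each Legendre polynomial
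and then passes to $L^2$ by continuity. The required formula \cite[Corollary~2.2]{HO} is a case of Bateman's
fractional integral for hypergeometric functions, on which see \cite{Koornwinder}. It is also the radial case of
the formula of Cormack \cite{Cormack} and Marr \cite{Marr} for Radon projections of orthogonal polynomials on the
disk.

The work closest to ours is the short proof of Marr's formula given by Xu \cite[Lemma~2.2]{Xu}. There a polynomial
is recognized from its degree, its orthogonality to lower degrees and its value at an endpoint. We use the same
device, which is classical; compare the use of an idea of Hermite in \cite{Askey}. Our contribution is to apply it
directly to the kernel of the functional which sends $f$ to the $n$-th Fourier coefficient. The orthogonality then
follows from the homogeneity of $A$, and all $f\in L^2(0,1)$ are treated at once. The passage to two variables,
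the computation of the transforms of the Legendre polynomials and the density argument all become unnecessary.
No series is summed, and the Mehler--Dirichlet integral comes out as a corollary.

Section~\ref{se:inversion} contains the complete proof. Section~\ref{se:stability} treats the second theorem of
\cite{DM}, on truncated expansions with noisy data. Under the smoothness and vanishing conditions used in its proof
there, we obtain a better rate from Bessel's inequality. Section~\ref{se:example} shows by an example that the
vanishing conditions cannot in general be left out.

\section{Legendre expansion of the inverse Abel transform}
\label{se:inversion}

Let $E\doteq(0,1)$ and $\oP_n(x)\doteq\sqrt{2n+1}\,P_n(2x-1)$, where $P_n$ is the Legendre polynomial.
We need only the facts that $P_n$ has degree $n$, that $P_n(1)=1$, and that $\{\oP_n\}_{n\geqslant0}$ is an
orthonormal basis of $L^2(E)$ \cite{Szego}.

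The substitution $x=\sin^2(t/2)$ maps $(0,\pi)$ onto $E$ and turns $\rmd t$ into
\begin{equation}
\rmd\mu(x)\doteq\frac{\rmd x}{\sqrt{x(1-x)}}.
\label{mu}
\end{equation}
In particular $\mu(E)=\pi$. The Dirichlet kernel $\sin[(n+\ud)t]/\sin(t/2)=1+2\sum_{j=1}^n\cos jt$ is a polynomial
of degree $n$ in $\cos t=1-2x$. Calling it $W_n(x)$, we have
\begin{equation}
\sin[(n+\ud)t]=\sqrt{x}\;W_n(x),\qquad W_n(1)=(-1)^n.
\label{W}
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{DM}}]
\label{the:main}
Let $f\in L^2(E)$ and $g=Af$. Let $\eta$ be the $2\pi$-periodic function with
\[
\eta(t)\doteq\frac{\sgn(t)}{2\pi\rmi}\,e^{\rmi t/2}\,g\left(\sin^2\frac t2\right)\qquad(-\pi\leqslant t<\pi),
\]
and put $\hat\gamma_n\doteq\int_{-\pi}^{\pi}\eta(t)\,e^{\rmi nt}\,\rmd t$. Then, with convergence in $L^2(E)$,
\begin{equation}
f=\sum_{n=0}^\infty c_n\,\oP_n,\qquad c_n=(-1)^n\sqrt{2n+1}\;\hat\gamma_n.
\label{main}
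\end{equation}
\end{theorem}

\begin{proof}
All integrals below converge absolutely. Indeed, $x^{-1/2}$ and the density of $\mu$ belong to $L^{4/3}(E)$, so
$A|f|\in L^4(E)\subset L^1(\mu)$ by the inequalities of Young and H\"older.

Adding the contributions of $t$ and $-t$, and then using \eqref{mu} and \eqref{W}, we find
\begin{equation}
\hat\gamma_n=\frac1\pi\int_0^\pi g\left(\sin^2\frac t2\right)\sin[(n+\ud)t]\,\rmd t
=\frac1\pi\int_0^1\frac{g(x)\,W_n(x)}{\sqrt{1-x}}\,\rmd x.
\label{sine}
\end{equation}
Insert \eqref{abel}, interchange the integrals and put $x=y+(1-y)s$. This gives
\begin{equation}
\hat\gamma_n=\int_0^1 f(y)\,K_n(y)\,\rmd y\qquad\text{for every } f\in L^2(E),
\label{pair}
\end{equation}
where
\begin{equation}
K_n(y)\doteq\frac1\pi\int_y^1\frac{W_n(x)\,\rmd x}{\sqrt{(x-y)(1-x)}}
=\frac1\pi\int_0^1W_n\bigl(y+(1-y)s\bigr)\,\rmd\mu(s).
\label{K}
\end{equation}
The last expression is a polynomial in $y$ of degree at most $n$, and its value at $y=1$ is $W_n(1)=(-1)^n$.

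Now apply \eqref{pair} to the monomial $y^m$, with $0\leqslant m<n$. By scaling, its Abel transform is a constant
times $x^{m+1/2}$. The corresponding $\eta(t)$ is a constant times $e^{\rmi t/2}\sin^{2m+1}(t/2)$, which is a linear
combination of the $e^{\rmi jt}$ with $-m\leqslant j\leqslant m+1$. The frequency $j=-n$ does not occur, so
$\int_0^1y^mK_n(y)\,\rmd y=0$.

Hence $K_n$ is a multiple of $\oP_n$, and its value at $1$ shows that
\begin{equation}
K_n(y)=(-1)^nP_n(2y-1).
\label{KP}
\end{equation}
By \eqref{pair}, $\int_0^1f\,\oP_n\,\rmd y=(-1)^n\sqrt{2n+1}\,\hat\gamma_n$, which is \eqref{main}.
\end{proof}

\begin{remark}
Put $y=\sin^2(\theta/2)$ and $x=\sin^2(t/2)$ in the first integral of \eqref{K}. Since $P_n$ has the parity of $n$,
identity \eqref{KP} becomes the Mehler--Dirichlet integral
\[
P_n(\cos\theta)=\frac{\sqrt2}{\pi}\int_\theta^\pi\frac{\sin[(n+\ud)t]}{\sqrt{\cos\theta-\cos t}}\,\rmd t
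\qquad(0<\theta<\pi).
\]
Thus the argument also proves the representation which \cite{DM,DV1,DV2} quote in complex form.
\end{remark}

\section{Stability of the truncated expansion with noisy data}
\label{se:stability}

Throughout this section $f\in L^2(E)$ and $g=Af$. We write $L^2_\mu(E)$ for the $L^2$ space of the measure
\eqref{mu}. For an integer $k\geqslant1$, the space $H^k_\mu(E)$ consists of the functions whose weak derivatives
of orders $0,\dots,k$ lie in $L^2_\mu(E)$, and its norm is the sum of their norms.
Suppose that we know only a function $g^{(\varepsilon)}$ with
\begin{equation}
\|g-g^{(\varepsilon)}\|_{L^2_\mu(E)}\leqslant\varepsilon.
\label{noise}
\end{equation}
Define $\hat\gamma_n^{(\varepsilon)}$ and $c_n^{(\varepsilon)}$ from $g^{(\varepsilon)}$ by the formulae of
Theorem~\ref{the:main}, and set
\[
f_N\doteq\sum_{n=0}^Nc_n\,\oP_n,\qquad f_N^{(\varepsilon)}\doteq\sum_{n=0}^Nc_n^{(\varepsilon)}\,\oP_n.
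\]
We estimate the effects of noise and of truncation separately, following the standard analysis of spectral cut-off
\cite{EHN}. For the underlying singular value decompositions of fractional integrals in weighted spaces,
see \cite{GT}.

Let $\lambda_n\doteq n+\ud$ and $u(t)\doteq g(\sin^2(t/2))$. For a fixed integer $j$, the functions
$\sin(\lambda_nt+j\pi/2)$, $n\geqslant0$, are orthogonal on $(0,\pi)$ and have squared norm $\pi/2$.
Bessel's inequality therefore reads
\begin{equation}
\sum_{n=0}^\infty\left|\frac1\pi\int_0^\pi v(t)\sin\left(\lambda_nt+\frac{j\pi}2\right)\rmd t\right|^2
\leqslant\frac{1}{2\pi}\,\|v\|^2_{L^2(0,\pi)}.
\label{bessel}
\end{equation}

\begin{proposition}
\label{pro:noise}
If \eqref{noise} holds, then
$\|f_N-f_N^{(\varepsilon)}\|_{L^2(E)}\leqslant\varepsilon\sqrt{\lambda_N/\pi}$.
\end{proposition}

\begin{proof}
The function $v(t)=(g-g^{(\varepsilon)})(\sin^2(t/2))$ has norm at most $\varepsilon$ in $L^2(0,\pi)$.
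The first equality in \eqref{sine} holds for $g^{(\varepsilon)}$ as well, so \eqref{bessel} with $j=0$ gives
\[
\|f_N-f_N^{(\varepsilon)}\|^2_{L^2(E)}
=\sum_{n=0}^N2\lambda_n\,|\hat\gamma_n-\hat\gamma_n^{(\varepsilon)}|^2
\leqslant\frac{\lambda_N}{\pi}\,\varepsilon^2.\qedhere
\]
\end{proof}

The truncation error depends on the decay of $\hat\gamma_n$, which the next lemma describes.

\begin{lemma}
\label{lem:parts}
Let $g\in H^k_\mu(E)$, $k\geqslant1$. Then $u\in C^{k-1}(\R)$ and
$\|u^{(k)}\|_{L^2(0,\pi)}\leqslant C_k\|g\|_{H^k_\mu(E)}$, where $C_k$ depends only on $k$. Moreover,
\begin{equation}
\pi\hat\gamma_n=\sum_{j=0}^{k-1}\frac{u^{(j)}(0)\cos(j\pi/2)}{\lambda_n^{j+1}}
+\frac1{\lambda_n^k}\int_0^\pi u^{(k)}(t)\sin\left(\lambda_nt+\frac{k\pi}2\right)\rmd t.
\label{parts}
\end{equation}
\end{lemma}

\begin{proof}
The density of $\mu$ exceeds $1$, so $g\in C^{k-1}[0,1]$ and $g^{(k-1)}$ is absolutely continuous.
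The function $\sin^2(t/2)$ is smooth on $\R$ and increasing on $[0,\pi]$. Hence $u\in C^{k-1}(\R)$, and
$u^{(k-1)}$ is absolutely continuous on $[0,\pi]$. By the chain rule, $u^{(k)}$ is a sum of the functions
$g^{(\ell)}(\sin^2(t/2))$, $\ell\leqslant k$, multiplied by fixed trigonometric polynomials.
Since $\rmd t=\rmd\mu(x)$, the norm bound follows.

Put $I_j\doteq\int_0^\pi u^{(j)}(t)\sin(\lambda_nt+j\pi/2)\,\rmd t$, so that $I_0=\pi\hat\gamma_n$.
For $j<k$, integration by parts yields
\[
\lambda_nI_j=u^{(j)}(0)\cos\frac{j\pi}2-u^{(j)}(\pi)\cos\left(\lambda_n\pi+\frac{j\pi}2\right)+I_{j+1}.
\]
The middle term vanishes. For even $j$ the cosine is zero, and for odd $j$ we have $u^{(j)}(\pi)=0$ because
$u(2\pi-t)=u(t)$. Iterating gives \eqref{parts}.
\end{proof}

The boundary terms in \eqref{parts} disappear under the vanishing conditions of
\cite[Lemma~3 and Proposition~4]{DM}:
\begin{equation}
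u^{(j)}(0)=0\qquad(0\leqslant j\leqslant k-1).
\label{vanish}
\end{equation}

\begin{theorem}
\label{the:stability}
Let $f\in L^2(E)$ and $g=Af\in H^k_\mu(E)$, with $k\geqslant1$. Assume \eqref{noise}, and let
$N=c\,\varepsilon^{-1/k}$, rounded to an integer, where $c>0$ is fixed. Then, as $\varepsilon\to0$:
\begin{itemize}
\item[(i)] if \eqref{vanish} holds, $\|f-f_N^{(\varepsilon)}\|_{L^2(E)}=O(\varepsilon^{1-1/(2k)})$;
\item[(ii)] if $k\geqslant2$ and \eqref{vanish} is assumed only for $j\leqslant k-2$,
$\|f-f_N^{(\varepsilon)}\|_{L^2(E)}=O(\varepsilon^{1-1/k})$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{pro:noise}, $\|f_N-f_N^{(\varepsilon)}\|_{L^2(E)}=O(\varepsilon^{1-1/(2k)})$.
In case (i), formulae \eqref{main}, \eqref{parts} and \eqref{bessel} give
\[
\|f-f_N\|^2_{L^2(E)}=\sum_{n>N}2\lambda_n|\hat\gamma_n|^2
\leqslant\frac{\|u^{(k)}\|^2_{L^2(0,\pi)}}{\pi\,\lambda_{N+1}^{2k-1}}=O(\varepsilon^{2-1/k}).
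\]
In case (ii), the right-hand side of \eqref{parts} contains one further term, which is $O(\lambda_n^{-k})$.
It increases the bound for $\|f-f_N\|_{L^2(E)}$ by at most a constant times
$(\sum_{n>N}\lambda_n^{1-2k})^{1/2}=O(N^{1-k})=O(\varepsilon^{1-1/k})$.
The triangle inequality completes the proof in both cases.
\end{proof}

\section{The vanishing conditions: An example}
\label{se:example}

Theorem~5 of \cite{DM} asserts the rate $O(\varepsilon^{1-1/k})$ for $k>1$, with the same choice of $N$.
Conditions \eqref{vanish} enter its proof through Proposition~4 of that paper, but are not repeated in its
statement. When they are assumed, Theorem~\ref{the:stability}(i) gives a stronger conclusion.

Suppose instead that we keep only the standing assumption $g(0)=0$ of \cite{DM}. Then $u(0)=0$, and $u'(0)=0$
because $u$ is even. So Theorem~\ref{the:stability}(ii) still yields the asserted rate for $k=2$ and $k=3$.

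For $k\geqslant4$ the rate can fail. Take $f(y)=2\sqrt y/\pi$. Its transform $g(x)=x$ belongs to every
$H^k_\mu(E)$ and vanishes at $0$. Here $u(t)=(1-\cos t)/2$, and \eqref{sine} gives
\[
\hat\gamma_n=\frac1{2\pi}\left(\frac1{\lambda_n}-\frac{\lambda_n}{\lambda_n^2-1}\right)
=-\frac1{2\pi\lambda_n(\lambda_n^2-1)}.
\]
Since $f_N$ is the best approximation to $f$ of degree at most $N$, we have, whatever the noise,
\[
\|f-f_N^{(\varepsilon)}\|^2_{L^2(E)}\geqslant\sum_{n>N}2\lambda_n|\hat\gamma_n|^2
\geqslant\frac1{2\pi^2}\sum_{n>N}\lambda_n^{-5}\geqslant\frac{1}{8\pi^2\lambda_{N+1}^{4}}.
\]
For small $\varepsilon$ the error is therefore at least a positive constant times $\varepsilon^{2/k}$.
This is not $O(\varepsilon^{1-1/k})$ when $k\geqslant4$.

\section{Conclusions}
\label{se:conclusions}

The Legendre inversion formula holds on all of $L^2(0,1)$ for two elementary reasons. The kernel of the $n$-th
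Fourier coefficient is an average of polynomials of degree at most $n$, and the Abel transform of a monomial of
lower degree does not contain the relevant frequency. Together with one endpoint value, these facts determine the
kernel. For data in $H^k_\mu(E)$ satisfying \eqref{vanish}, and noise measured in $L^2_\mu(E)$, integration by parts
and Bessel's inequality then give the reconstruction error $O(\varepsilon^{1-1/(2k)})$ when $N$ is of order
$\varepsilon^{-1/k}$.

\begin{thebibliography}{99}

\bibitem{Askey}
R. Askey, \emph{Jacobi's generating function for Jacobi polynomials},
Proc. Amer. Math. Soc. \textbf{71} (1978), 243--246.

\bibitem{Cormack}
A. M. Cormack, \emph{Representation of a function by its line integrals, with some radiological applications. II},
J. Appl. Phys. \textbf{35} (1964), 2908--2913.

\bibitem{DM}
E. De Micheli, \emph{A fast algorithm for the inversion of Abel's transform}, arXiv:2206.00448.

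\bibitem{DV1}
E. De Micheli and G. A. Viano, \emph{Holomorphic extension associated with Fourier--Legendre expansions},
arXiv:math/0512121.

\bibitem{DV2}
E. De Micheli and G. A. Viano, \emph{A new and efficient method for the computation of Legendre coefficients},
arXiv:1106.0463.

\bibitem{EHN}
H. W. Engl, M. Hanke and A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.

\bibitem{GT}
R. Gorenflo and Vu Kim Tuan, \emph{Singular value decomposition of fractional integration operators in
$L_2$-spaces with weights}, J. Inverse Ill-Posed Probl. \textbf{3} (1995), 1--9.

\bibitem{GV}
R. Gorenflo and S. Vessella, \emph{Abel Integral Equations: Analysis and Applications},
Lecture Notes in Math. 1461, Springer, Berlin, 1991.

\bibitem{HO}
N. Hale and S. Olver, \emph{A fast and spectrally convergent algorithm for rational-order fractional integral and
differential equations}, arXiv:1611.08028.

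\bibitem{Koornwinder}
T. H. Koornwinder, \emph{Fractional integral and generalized Stieltjes transforms for hypergeometric functions as
transmutation operators}, arXiv:1504.08144.

\bibitem{Marr}
R. B. Marr, \emph{On the reconstruction of a function on a circular domain from a sampling of its line integrals},
J. Math. Anal. Appl. \textbf{45} (1974), 357--374.

\bibitem{Szego}
G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., Providence, RI, 1975.

\bibitem{WW}
E. T. Whittaker and G. N. Watson, \emph{A Course of Modern Analysis}, 4th ed., Cambridge Univ. Press, 1927.

\bibitem{Xu}
Y. Xu, \emph{A new approach to the reconstruction of images from Radon projections}, arXiv:math/0510319.

\end{thebibliography}

\end{document}
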